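\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Sum-networks with large min-cut: the exact threshold for scalar linear solvability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each terminal of a sum-network must recover the finite field sum of $m$ independent sources. If every source has $m$ edge-disjoint paths to every terminal, the terminals can simply decode all the sources. For two sources, one path is known to be enough. We prove that for scalar linear codes, with no bound on the number of terminals, there is no such saving for any $m\ge3$: we construct a sum-network with $m-1$ edge-disjoint paths per pair that has no scalar linear solution over any field. In this model the sum of two symbols is essentially the only linear function for which a smaller min-cut guarantees computation than guarantees multicast. For two sources we also find the exact threshold at every integer rate for vector linear codes of any prescribed block length. For arbitrary codes we determine the unit-rate threshold within a factor of $4+o(1)$, using only $m$ terminals. Finally, every sum-network with $m\ge2$ sources and min-cut $\alpha\ge1$ has a vector linear code of rate $(\alpha+\frac12)/m$, so time sharing among the sources is never optimal.
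\end{abstract}

\section{Introduction}

In network function computation, the terminals of a directed acyclic network want a function of the source messages \cite{appuFKZ11}. One way to serve them is to multicast all the messages, and minimum cuts tell us exactly when that can be done \cite{liYC03,koetterM03}. The hope is that computing inside the network requires less. The basic test case with several terminals is the \emph{sum-network}, in which every terminal wants the finite field sum of the messages.

Say that a network has \emph{min-cut} $\alpha$ if $\alpha$ is the least value of the maximum flow between a source and a terminal. With $m$ sources, min-cut $m$ allows multicast. The first results on sum-networks showed that less can suffice. Ramamoorthy \cite{ramamoorthy08} proved that min-cut one is enough for two sources and any number of terminals. Ramamoorthy and Langberg \cite{ramamoorthyL13} proved that for three sources and three terminals min-cut two is enough and min-cut one is not, and Shenvi and Dey \cite{SD10} characterized that case completely. All these positive results use scalar linear codes.

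Rai, Dey and Shenvi \cite[Table I]{raiDS09} listed solvability as unknown for larger networks with min-cut above one. Rai and Das \cite{raiD13letter} showed that min-cut two does not always suffice. Tripathy and Ramamoorthy \cite{tripathyR14,tripathyR18}, extending \cite{raiD13}, built sum-networks from graphs and incidence structures and deduced that no constant min-cut suffices. They pointed out in \cite{tripathyR14} the lack of nontrivial sufficient conditions, and proposed small unsolvable networks as a way to study them. Their graph networks give unsolvable instances with min-cut of order $\sqrt m$. This leaves open which min-cut between $\sqrt m$ and $m$ guarantees that the sum can be computed.

\subsection{Main Contributions}

\noindent$\bullet$ We answer this question exactly for scalar linear codes, with the number of terminals unrestricted. For every $m\ge3$ the answer is $m$. Indeed, none of the multicast cut conditions on three or more sources can be lowered by even one unit (Corollaries \ref{cor:sum} and \ref{cor:subsets}). Theorem \ref{thm:scalar} gives the answer for every linear target function, and the two-source result of \cite{ramamoorthy08} turns out to be the only saving over multicast. Our networks have exponentially many terminals.

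\noindent$\bullet$ For two sources we treat vector linear codes. At every integer rate $\rho\ge2$ and every prescribed block length, the threshold is exactly $2\rho$ (Theorem \ref{thm:vector}). Here the network depends on the block length.

\noindent$\bullet$ For arbitrary codes, including nonlinear ones, we give unsolvable sum-networks with $m$ sources, $m$ terminals and min-cut $(\frac14-o(1))m$ (Theorem \ref{thm:all}). The threshold is therefore linear in $m$. We do not determine its exact value in this model.

\noindent$\bullet$ We give a vector linear code of rate $(\alpha+\frac12)/m$ for every sum-network with $m\ge2$ sources and min-cut $\alpha\ge1$ (Theorem \ref{thm:achiev}). Thus the time-sharing rate $\alpha/m$, whose tightness was questioned in \cite{raiDS09}, can be beaten by a margin independent of the number of terminals.

Section \ref{sec:setup} sets up the model. Section \ref{sec:constr} contains the constructions, the impossibility proofs and the code. Section \ref{sec:comp} relates them to earlier results, and Section \ref{sec:conclusions} lists what remains open.

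\section{Problem formulation}
\label{sec:setup}

A network is a finite directed acyclic multigraph with sources $s_1,\dots,s_m$, which have no incoming edges, and a set of terminals, which have no outgoing edges. We write $[m]=\{1,\dots,m\}$. Each edge carries one symbol of a finite field $\F$ per use.

In an $(r,l)$ \emph{code}, source $s_i$ holds a message $x_i\in\F^r$. Each edge carries a vector in $\F^l$ that is a function of the information at its tail. The code is a \emph{solution} of the sum-network if every terminal recovers $x_1+\dots+x_m$ for all values of the messages. Its rate is $r/l$, and the \emph{capacity} is the supremum of the rates of solutions. The network is \emph{solvable} if it has a solution of rate one. A code is \emph{linear} if all encoding and decoding maps are linear, and \emph{scalar} if $l=1$. In a linear code we identify each edge with the linear function of $x=(x_1,\dots,x_m)$ that it carries.

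For scalar codes we also consider general linear targets. Source $s_i$ holds $x_i\in\F^{\rho_i}$ with $\rho_i\ge1$, and every terminal demands
\begin{equation*}
Mx=M_1x_1+\dots+M_mx_m .
\end{equation*}
We assume that each $M_i$ has full column rank. This loses nothing, since a source can discard the part of its message in the kernel of $M_i$. Let $D=\sum_i\rho_i$. The sum at rate $\rho$ is the case $M_i=I_\rho$. We call $M$ \emph{exceptional} if $m=2$ and $\rank M=1$. Up to scaling, an exceptional target is the sum of two symbols.

We use two known results.

\begin{fact}[\cite{liYC03,koetterM03}]
\label{fact:multicast}
Let independent messages be placed at nodes of a network. Suppose that every edge cut separating a set of messages from a terminal has at least as many edges as those messages have symbols. Then over every sufficiently large finite field a scalar linear code delivers all messages to all terminals.
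\end{fact}

\begin{fact}[\cite{raiD12}]
\label{fact:reverse}
Reverse all edges of a sum-network and exchange the roles of sources and terminals. The new sum-network has an $(r,l)$ linear solution over $\F$ if and only if the original one does.
\end{fact}

By Fact \ref{fact:multicast}, min-cut $D$ guarantees a scalar linear solution for $M$ over a sufficiently large extension of $\F$.

Our networks are assembled from bottlenecks and direct edges, as in \cite{raiD13,tripathyR14}, but have several layers. A \emph{bottleneck} is an edge $e$ with a new tail and a new head. It is \emph{fed by} a source $s$ if one edge joins $s$ to the tail of $e$. It is fed by a bottleneck $e'$ if one edge joins the head of $e'$ to the tail of $e$. A terminal is \emph{attached to} $e$ if one edge joins the head of $e$ to it. A \emph{direct edge} joins a source to a terminal.

\section{Construction and solvability of networks with large min-cut}
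\label{sec:constr}

\subsection{Construction 1}

Fix $m\ge2$ and $\alpha\ge1$. A \emph{cell} consists of the following bottlenecks.
\begin{enumerate}
\item For each $A\subseteq[m]$ with $1\le|A|\le3$ and each $j\in[2\alpha-1]$, an edge $f_{A,j}$ fed by the sources in $A$.
\item \emph{Base edges.} If $m\ge3$, there is one for each $(i,j)\in[\alpha]^2$, fed by $f_{\{1,2\},i}$, $f_{\{1,3\},j}$ and the sources $s_4,\dots,s_m$. If $m=2$, there is a single base edge, fed by $s_1$ and $s_2$.
\item For each base edge $g$ and each $f_{A,j}$, an edge $h_{g,A,j}$ fed by $g$ and $f_{A,j}$.
\end{enumerate}
The edges in items 2 and 3 are the \emph{outputs} of the cell. Every source has a path to every output.

The network $G_1$ has $\alpha$ cells, which share only the sources. It has three types of terminals. Below, $J$ ranges over the $\alpha$-element subsets of $[2\alpha-1]$.
\begin{itemize}
\item \emph{Type 1.} For each cell, $A$ and $J$, a terminal attached to $f_{A,j}$ for $j\in J$.
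\item \emph{Type 2.} For each cell, base edge $g$, $A$ and $J$, a terminal attached to $h_{g,A,j}$ for $j\in J$.
\item \emph{Type 3.} For each way of choosing one output from every cell, a terminal attached to the chosen outputs.
\end{itemize}
A terminal of type 1 or 2 also has $\alpha$ direct edges from each source outside $A$. Placing a terminal at every choice of edges is the device behind combination networks \cite{ngaiY04}.

A source in $A$ has $\alpha$ edge-disjoint paths to a terminal of type 1 or 2, one through each $f_{A,j}$ with $j\in J$. Every source has one path through each cell to a terminal of type 3, whose in-degree is $\alpha$. Hence $G_1$ has min-cut $\alpha$.

\begin{example}
\label{eg:three}
Let $m=3$ and $\alpha=2$. Each of the two cells has $21$ edges $f_{A,j}$, four base edges and $84$ edges $h_{g,A,j}$, and hence $88$ outputs. There are $88^2$ terminals of type 3, each with two incoming edges.
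\end{example}

The terminals of type 2 are the key feature. Their connectivity comes through the edges $f_{A,j}$, while all their bottlenecks share the one edge $g$. They prevent $h_{g,A,j}$ from merely repeating $g$, which the terminals of type 3 would allow.

\subsection{Construction 2}

This network has two sources. Fix $\alpha\ge2$ and positive integers $r,l$. Put
\begin{equation*}
\nu=\binom{2r+l}{l},\qquad P=(\alpha-1)\nu+1 .
\end{equation*}
A cell now consists of the following bottlenecks.
\begin{enumerate}
\item Edges $a_1,\dots,a_P$ fed by $s_1$, and $b_1,\dots,b_\alpha$ fed by $s_2$.
\item For $i\in[P]$, an edge $g_i$ fed by $a_i$ and $b_\alpha$.
\item For distinct $i,j\in[P]$, an edge $h_{ij}$ fed by $g_i$ and $a_j$.
\item For $i\in[P]$ and $j\in[\alpha-1]$, an edge $h'_{ij}$ fed by $g_i$ and $b_j$.
\end{enumerate}
The edges in items 2--4 are the outputs; let $\omega$ be their number. The network $G_2$ has $\alpha\omega\nu+1$ cells and two types of terminals.
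\begin{itemize}
\item \emph{Local.} For each cell, $i\in[P]$ and $J\subseteq[P]\setminus\{i\}$ with $|J|=\alpha-1$, a terminal attached to $g_i$, to $h_{ij}$ for $j\in J$, and to $h'_{ij}$ for $j\in[\alpha-1]$.
\item \emph{Global.} For each set of $\alpha$ outputs lying in $\alpha$ different cells, a terminal attached to those outputs.
\end{itemize}
A local terminal has edge-disjoint paths from $s_1$ through $a_j$, $j\in J\cup\{i\}$, and from $s_2$ through $b_1,\dots,b_\alpha$. Both sources reach every output. Hence $G_2$ has min-cut $\alpha$.

\subsection{Construction 3}

Let $\alpha\ge1$ and let $S_1,\dots,S_m\subseteq[b]$ satisfy
\begin{equation}
\label{eq:sets}
|S_i\setminus S_j|\ge\alpha\quad\text{for all } i\ne j .
\end{equation}
The network $G_3$ has bottlenecks $e_1,\dots,e_b$ and terminals $t_1,\dots,t_m$. Source $s_i$ feeds the edges $e_k$ with $k\in S_i$. Terminal $t_i$ is attached to the edges $e_k$ with $k\notin S_i$, and has $\alpha$ direct edges from $s_i$. By \eqref{eq:sets}, $G_3$ has min-cut $\alpha$. The next claim is proved in the Appendix.

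\begin{claim}
\label{claim:sets}
For $m\ge2$ and $b\ge1$, there are sets satisfying \eqref{eq:sets} with $\alpha=\lceil b/4-\sqrt{b\ln m}\,\rceil$.
\end{claim}

\subsection{Scalar linear codes for $G_1$}

In the next three lemmas we fix a scalar linear solution of $G_1$ for a non-exceptional target $M$, and we work within one cell. Every edge is then a linear form on $\F^D$. For $z\in\F^D$, let $z^A$ be obtained from $z$ by setting the blocks outside $A$ to zero.

\begin{lemma}
\label{lem:dichotomy}
Suppose that every output of the cell vanishes at $z$. Let $g$ be a base edge and let $1\le|A|\le3$. Then at least one of the following holds.
\begin{itemize}
\item[(a)] $Mz^A=0$.
\item[(b)] On inputs supported in $A$, every row of $M$ is a scalar multiple of $g$.
\end{itemize}
\end{lemma}
\begin{proof}
Among the $2\alpha-1$ forms $f_{A,j}$, either $\alpha$ vanish at $z$ or $\alpha$ do not. Let $J$ be the corresponding set of $\alpha$ indices.

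In the first case $f_{A,j}(z^A)=f_{A,j}(z)=0$ for $j\in J$. On input $z^A$, the type 1 terminal for $A$ and $J$ receives only zeros. This gives (a).

In the second case write $h_{g,A,j}=\lambda_jg+\xi_jf_{A,j}$ for $j\in J$. Both $h_{g,A,j}$ and $g$ are outputs, so evaluating at $z$ shows that $\xi_j=0$. On inputs supported in $A$, the type 2 terminal for $g$, $A$ and $J$ therefore receives only multiples of $g$. This gives (b).
\end{proof}

If $\rank M=1$, then every $\rho_i$ equals one, and $m\ge3$ because $M$ is not exceptional. After rescaling the messages we may assume in this case that $Mx=x_1+\dots+x_m$. Call $A$ \emph{uniform} for $g$ if the coefficients of $x_i$, $i\in A$, in $g$ are equal and nonzero. Alternative (b) then says exactly that $A$ is uniform for $g$.

The next lemma adapts the three-source obstruction of \cite{ramamoorthyL13,raiD12} to min-cut $\alpha$.

\begin{lemma}
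\label{lem:base}
If $\rank M=1$, there is a base edge for which $\{1,2,3\}$ is not uniform.
\end{lemma}
\begin{proof}
Suppose not. For $i,j\in[\alpha]$ write
\begin{equation*}
f_{\{1,2\},i}=p_ix_1+q_ix_2,\qquad f_{\{1,3\},j}=u_jx_1+v_jx_3 .
\end{equation*}
Setting $x_4=\dots=x_m=0$ in the base edge fed by these two forms shows that $x_1+x_2+x_3$ lies in their span. Hence $q_i,v_j\ne0$ and
\begin{equation}
\label{eq:ratios}
p_i/q_i+u_j/v_j=1\quad\text{for all } i,j\in[\alpha].
\end{equation}
In particular $p_i/q_i$ does not depend on $i$, so the forms $f_{\{1,2\},i}$, $i\in[\alpha]$, are proportional. The type 1 terminal attached to them recovers $x_1+x_2$ when the other messages are zero. Thus $p_i/q_i=1$. Likewise $u_j/v_j=1$. Now \eqref{eq:ratios} reads $1+1=1$, which is false in every field.
\end{proof}

\begin{lemma}
\label{lem:span}
The outputs of the cell span the space of all linear forms on $\F^D$.
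\end{lemma}
\begin{proof}
Otherwise they all vanish at some $z\ne0$, and Lemma \ref{lem:dichotomy} applies.

Suppose first that $\rank M\ge2$, and fix any base edge. Choose $i$ with $z_i\ne0$. Then $M_iz_i\ne0$, so (b) holds for $\{i\}$ and $\rank M_i=1$. Choose $j$ with $\rank[M_i\ M_j]\ge2$. Alternative (b) fails for $\{i,j\}$, so $M_jz_j=-M_iz_i\ne0$. Hence (b) holds for $\{j\}$ and $\rank M_j=1$. The column spaces of $M_i$ and $M_j$ are now both spanned by $M_iz_i$. This contradicts the choice of $j$.

Suppose next that $\rank M=1$, and take the base edge given by Lemma \ref{lem:base}. Then $\sum_{u\in A}z_u=0$ for every non-uniform $A$ with $|A|\le3$. If two of the pairs in $\{1,2,3\}$ were uniform, the triple would be too. We can therefore write $\{1,2,3\}=\{i,j,k\}$ with $\{i,j\}$ and $\{i,k\}$ non-uniform, and so
\begin{equation*}
z_i+z_j=0,\qquad z_i+z_k=0 .
\end{equation*}
For every $u\notin\{i,j\}$ the set $\{i,j,u\}$ is also non-uniform, which gives $z_u=0$. In particular $z_k=0$. Then $z_i=z_j=0$ as well, a contradiction.
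\end{proof}

\begin{theorem}
\label{thm:scalar}
Let $m\ge2$ and let $M$ be a non-exceptional linear target over any field, with blocks $M_i$ of full column rank. The network $G_1$ with $\alpha=D-1$ has no scalar linear solution for $M$.

Consequently, if the number of terminals is unrestricted, the least min-cut that guarantees a scalar linear solution over a sufficiently large field is $D$ for every such target.
\end{theorem}
\begin{proof}
Suppose there is a solution, and let $\tau$ be a nonzero row of $M$. For $k=1,\dots,\alpha$ in turn we choose an output $y_k$ of the $k$th cell so that $\tau,y_1,\dots,y_k$ are linearly independent. At step $k$ the forms already in hand span a space of dimension $k<D$, so Lemma \ref{lem:span} provides $y_k$. The type 3 terminal attached to $y_1,\dots,y_\alpha$ cannot compute $\tau$, a contradiction. Min-cut $D$ suffices by Fact \ref{fact:multicast}.
\end{proof}

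For an exceptional target, min-cut $1=D-1$ suffices \cite{ramamoorthy08}. The threshold is thus known for every linear function.

\begin{corollary}
\label{cor:sum}
Let $m\ge2$ and $\rho\ge1$ be integers. The least min-cut that guarantees a scalar linear solution of rate $\rho$, over a sufficiently large field, in every sum-network with $m$ sources is
\begin{equation*}
\begin{cases}
1 & \text{if } (m,\rho)=(2,1),\\
m\rho & \text{otherwise.}
\end{cases}
\end{equation*}
The same holds for sum-networks with $m$ terminals and any number of sources.
\end{corollary}
\begin{proof}
Take $M_i=I_\rho$ in Theorem \ref{thm:scalar}, and use \cite{ramamoorthy08} in the exceptional case. The last statement follows from Fact \ref{fact:reverse}.
\end{proof}

One might hope to do better with cuts from \emph{sets} of sources. At rate one, multicast requires a flow of at least $|U|$ from each set $U$ of sources to each terminal.

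\begin{corollary}
\label{cor:subsets}
Let $U_0$ be a set of at least three of the $m$ sources. There is a sum-network with no scalar linear solution of rate one over any field, in which the maximum flow to each terminal is at least $|U_0|-1$ from $U_0$ and at least $|U|$ from every other set $U$ of sources.
\end{corollary}
\begin{proof}
Build $G_1$ on $U_0$ with $\alpha=|U_0|-1$, and add $m$ direct edges from every other source to every terminal. Nonempty subsets of $U_0$ have flow at least $|U_0|-1$, and all other nonempty sets have flow at least $m$. Setting the messages outside $U_0$ to zero would turn a solution into one for $G_1$.
\end{proof}

\subsection{Vector linear codes for $G_2$}

A vector code can devote different parts of an edge to different terminals, so Lemma \ref{lem:dichotomy} no longer holds. We instead transfer a rank bound from the global terminals to a single cell. The tool is the following claim, proved in the Appendix.

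\begin{claim}
\label{claim:span}
In any list of $kn+1$ vectors in $\F^n$, some vector lies in the span of each of $k$ pairwise disjoint sublists of the other vectors.
\end{claim}

Fix an $(r,l)$ linear solution of $G_2$, and put $M=[I_r\ I_r]$. Each edge $y$ is an $l\times2r$ matrix. Let $\mu(y)\in\F^\nu$ list all its minors of all orders, including the empty minor $1$. We write $[M;y_1;\dots;y_\alpha]$ for the matrices stacked vertically.

\begin{lemma}
\label{lem:goodcell}
There is a cell in which any $\alpha$ outputs $y_1,\dots,y_\alpha$ satisfy $\rank[M;y_1;\dots;y_\alpha]\le\alpha l$.
\end{lemma}
\begin{proof}
For each cell $c$, let $w_c\in\F^{\omega\nu}$ be the concatenation of $\mu(y)$ over its outputs $y$, taken in the same order in all cells. By Claim \ref{claim:span}, there are a cell $c$ and disjoint sets of cells $B_1,\dots,B_\alpha$ such that
\begin{equation*}
w_c=\sum_{d\in B_k}\theta_{k,d}\,w_d\qquad\text{for each } k\in[\alpha],
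\end{equation*}
with $\theta_{k,d}\in\F$. Let $y_1,\dots,y_\alpha$ be outputs of $c$, and let $y_k^d$ be the output of cell $d$ that corresponds to $y_k$. Then $\mu(y_k)=\sum_{d\in B_k}\theta_{k,d}\,\mu(y_k^d)$.

By Laplace expansion along the blocks, each minor of $[M;y_1;\dots;y_\alpha]$ is a multilinear function of $\mu(y_1),\dots,\mu(y_\alpha)$. It is therefore a linear combination of the same minor of the matrices
\begin{equation*}
[M;y_1^{d_1};\dots;y_\alpha^{d_\alpha}],\qquad d_k\in B_k .
\end{equation*}
The cells $d_1,\dots,d_\alpha$ are distinct, so a global terminal computes $M$ from these outputs. Each of these matrices thus has rank at most $\alpha l$, and all minors of order $\alpha l+1$ vanish.
\end{proof}

\begin{theorem}
\label{thm:vector}
Let $\alpha\ge2$ and $r,l\ge1$. If the two-source network $G_2$ built for these parameters has an $(r,l)$ linear solution over some field, then
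\begin{equation}
\label{eq:vector}
r-l\le3(\alpha-1)\bigl((\alpha+1)l-2r\bigr).
\end{equation}
In particular, for all integers $\rho\ge2$ and $l\ge1$, the least min-cut that guarantees a $(\rho l,l)$ linear solution, over a sufficiently large field, in every two-source sum-network is $2\rho$.
\end{theorem}
\begin{proof}
We work in the cell given by Lemma \ref{lem:goodcell}. Put $\delta=2r-\alpha l$. By Claim \ref{claim:span}, there is an $i\in[P]$ such that $\mu(a_i)$ lies in the span of each of $\alpha-1$ disjoint sublists of the $\mu(a_j)$, $j\ne i$. Write
\begin{equation*}
h_{ij}=\lambda_jg_i+\xi_ja_j,\qquad h'_{ij}=\lambda'_jg_i+\xi'_jb_j,
\end{equation*}
where the coefficients are $l\times l$ matrices. Each $a_j$ and $b_j$ depends on one message only, and we also regard it as a map on $\F^r$. For $J\subseteq[P]\setminus\{i\}$ with $|J|=\alpha-1$, define the subspaces of $\F^r$
\begin{equation*}
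K_J=\bigcap_{j\in J}\ker(\xi_ja_j),\qquad L=\bigcap_{j\in[\alpha-1]}\ker(\xi'_jb_j).
\end{equation*}

Apply Lemma \ref{lem:goodcell} to the $\alpha$ outputs $g_i$ and $h_{ij}$, $j\in J$. These outputs and $M$ have a common kernel of dimension at least $\delta$. Every vector in it has the form $(u,-u)$ with $u\in K_J$. The same argument applies to $g_i$ and the $h'_{ij}$. Hence
\begin{equation}
\label{eq:large}
\dim K_J\ge\delta,\qquad\dim L\ge\delta .
\end{equation}

On inputs in $K_J\times L$, everything that the local terminal for $i$ and $J$ receives is a linear function of $g_i$. This terminal recovers $x_1+x_2$, so
\begin{equation}
\label{eq:small}
\dim(K_J+L)\le l .
\end{equation}
When $x_2=0$, the edge $g_i$ is a function of $a_i$. Therefore $a_i$ is injective on $K_J$.

Fix one set $J$, and let the columns of a matrix $V$ be a basis of $K_J$. Some minor of $a_iV$ of order $\dim K_J$ is nonzero. By the Cauchy--Binet formula, that minor is a linear function of $\mu(a_i)$. By the choice of $i$, the same minor of $a_jV$ is nonzero for at least $\alpha-1$ indices $j\ne i$. Let $J'$ consist of $\alpha-1$ of them. Then $a_j$ is injective on $K_J$ for every $j\in J'$.

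By \eqref{eq:large} and \eqref{eq:small}, each of $K_J\cap L$ and $K_{J'}\cap L$ has codimension at most $l-\delta$ in $L$. It follows that
\begin{equation*}
\dim(K_J\cap K_{J'})\ge\delta-2(l-\delta)=3\delta-2l .
\end{equation*}
For $j\in J'$, the map $a_j$ is injective on this intersection and $\xi_ja_j$ vanishes on it. Hence $\rank\xi_j\le l-(3\delta-2l)=3(l-\delta)$. Using \eqref{eq:small} once more,
\begin{equation*}
r-l\le r-\dim K_{J'}\le\sum_{j\in J'}\rank\xi_j\le3(\alpha-1)(l-\delta).
\end{equation*}
This is \eqref{eq:vector}.

For $r=\rho l$ and $\alpha=2\rho-1$ the right side of \eqref{eq:vector} is zero, so there is no solution when $\rho\ge2$. Min-cut $2\rho$ suffices by Fact \ref{fact:multicast}.
\end{proof}

\subsection{Upper bound on the capacity of $G_3$}

\begin{theorem}
\label{thm:all}
Over every field, and for arbitrary codes, the capacity of $G_3$ is at most $b/(m-1)$. For all sufficiently large $m$, there is therefore an unsolvable sum-network with $m$ sources, $m$ terminals and min-cut at least
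\begin{equation*}
(m-2)/4-\sqrt{m\ln m}.
\end{equation*}
\end{theorem}
\begin{proof}
Consider an $(r,l)$ solution. The bottlenecks attached to $t_i$ do not depend on $x_i$. Applying the decoder of $t_i$ to their values, with the direct edges set as for $x_i=0$, yields $\sum_{j\ne i}x_j$. The $b$ bottlenecks together thus determine $x_i-x_1$ for $i=2,\dots,m$. These differences take $|\F|^{(m-1)r}$ values, so $(m-1)r\le bl$. For the second statement take $b=m-2$ in Claim \ref{claim:sets}.
\end{proof}

\subsection{Achievability scheme for all sum-networks}

The preceding theorems leave room for a gain at fractional rates, and such a gain is always available. An edge that some source cannot reach has spare room under time sharing. We use that room to add the sources in pairs, in the spirit of the two-source code of \cite{ramamoorthy08}, and then multicast the resulting shorter list of symbols.

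\begin{theorem}
\label{thm:achiev}
Let $m\ge2$ and $\alpha\ge1$, and put
\begin{equation*}
r=(2\alpha+1)(m-1),\qquad l=2m(m-1).
\end{equation*}
Every sum-network with min-cut $\alpha$ that has $m$ sources, or $m$ terminals, has an $(r,l)$ linear solution over every sufficiently large field. Over every finite field it has a vector linear solution of rate $(\alpha+\frac12)/m$.
\end{theorem}
\begin{proof}
By Fact \ref{fact:reverse} we may assume that there are $m$ sources. A linear solution over an extension of $\F$ is a vector linear solution over $\F$ of the same rate, so it suffices to prove the first statement.

\emph{Pairing.} Assign to each pair $\{i,j\}$ of sources two of the $r$ coordinates, so that pairs with a common source receive disjoint coordinates. For $m=2$ there is only one pair. For $m\ge3$ we have $r\ge2m$, and we give $\{i,j\}$ the block numbered $i+j \bmod m$ among $m$ disjoint blocks of size two.

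Let $x_i^{j}\in\F^2$ be the part of $x_i$ in the coordinates of $\{i,j\}$. The other $(2\alpha-1)(m-1)$ symbols of $x_i$ form its \emph{private part}. A terminal can compute the sum from all the private parts and all the \emph{pair sums} $x_i^j+x_j^i$.

\emph{Forming the pair sums.} Let $A_e$ be the set of sources that reach edge $e$, and let $a=|A_e|$. Edge $e$ carries $x_i^j$ for all $i\in A_e$ and $j\notin A_e$. This is possible by induction in topological order, because the tail of $e$ either is $s_i$ or has an incoming edge that is reached by $s_i$ and not by $s_j$. The number of unused symbols on $e$ is
\begin{equation}
\label{eq:residual}
c_e=2m(m-1)-2a(m-a)\ge2(m-1)a ,
\end{equation}
since the two sides differ by $2(m-a)(m-1-a)\ge0$.

Call a node a \emph{holder} of $\{i,j\}$ if both $s_i$ and $s_j$ reach it but none of its incoming edges is reached by both. A holder receives $x_i^j$ and $x_j^i$, so it knows their sum. Every terminal is reached by both sources. Walking backwards from it shows that it is a holder of $\{i,j\}$ or lies downstream of one.

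\emph{Multicast.} We use the capacities $c_e$ to multicast the private parts and pair sums. To apply Fact \ref{fact:multicast}, place each pair sum at a new node, joined to all its holders by links of very large capacity. It then suffices to check the following for each set $Q$ of original nodes that omits a terminal $t$. The total capacity of the edges leaving $Q$ must be at least the total size of the private parts of the sources in $Q$ and of the pair sums whose holders all lie in $Q$.

Let $C$ be the set of edges leaving $Q$, let $U$ be the set of sources in $Q$, and put $B=\bigcup_{e\in C}A_e$. Each source in $U$ has $\alpha$ edge-disjoint paths to $t$, so it belongs to $A_e$ for at least $\alpha$ edges $e\in C$. In particular $U\subseteq B$, and \eqref{eq:residual} gives
\begin{equation}
\label{eq:supply}
\sum_{e\in C}c_e\ge2(m-1)\bigl(\alpha|U|+|B|-|U|\bigr).
\end{equation}
If all holders of $\{i,j\}$ lie in $Q$, then a path from one of them to $t$ meets $C$, and so $i,j\in B$. Such pair sums contain at most $2\binom{|B|}{2}\le(m-1)|B|$ symbols. The total size in question is therefore at most
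\begin{equation}
\label{eq:demand}
(m-1)\bigl((2\alpha-1)|U|+|B|\bigr).
\end{equation}
The right side of \eqref{eq:supply} exceeds \eqref{eq:demand} by $(m-1)(|B|-|U|)\ge0$, as required.
\end{proof}

\begin{remark}
Inequality \eqref{eq:vector} rearranges to $r/l\le(3\alpha^2-2)/(6\alpha-5)$, which is at most $\alpha/2+3/7$ for $\alpha\ge2$. Consider the pairs $(r,l)$ for which every two-source sum-network with min-cut $\alpha\ge2$ has an $(r,l)$ linear solution over some field. By Theorems \ref{thm:vector} and \ref{thm:achiev}, the supremum of their rates lies between $\alpha/2+1/4$ and $\alpha/2+3/7$.
\end{remark}

\section{Comparison with existing results}
\label{sec:comp}

Min-cut one suffices for two sources \cite{ramamoorthy08}, and min-cut two suffices for three sources and three terminals \cite{ramamoorthyL13}. These results might suggest that $m-1$ is enough in general. For scalar linear codes, Corollary \ref{cor:sum} rules this out for every $m\ge3$. Example \ref{eg:three} shows that the second result depends on its bound on the number of terminals. In \cite{raiDS09}, linear solvability means scalar linear solvability. Corollary \ref{cor:sum} settles the linear version of both entries marked unknown in Table I of that paper, in terms of the smaller of the numbers of sources and terminals.

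For min-cut above one, the same table records the time-sharing rate $\alpha/m$. It asks whether this rate is tight for two sources and conjectures that it is loose for more. Theorem \ref{thm:achiev} shows that it is never tight.

With a single terminal, cut conditions weaker than those for multicast guarantee linear computation for several classes of linear targets, including all targets of rank one \cite{appuF14}. Theorem \ref{thm:scalar} shows that with arbitrarily many terminals and scalar linear codes, only the exceptional targets keep an advantage in the required min-cut.

The networks of \cite{tripathyR14}, which include those of \cite{raiD13}, are built from a simple graph on $v$ vertices with all network edges replicated $\alpha$ times. They have $m\le\binom{v+1}{2}+1$ sources and capacity at most $\alpha v/m$. This bound is below one only when $\alpha\le\sqrt{m/2}+O(1)$. Theorem \ref{thm:all} uses the same method of counting the values determined by the bottlenecks. The improvement to linear order comes from the dense set system \eqref{eq:sets}, which supplies the connectivity without replicating any bottleneck.

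\begin{example}
Let $\alpha=2^{k-2}$ with $k\ge2$, and identify $[b]$ with $\F_2^k$, so that $b=4\alpha$. Any two of the $2b-2$ affine hyperplanes satisfy \eqref{eq:sets}. Choosing $b+2$ of them gives an unsolvable sum-network with min-cut $\alpha$, with $4\alpha+2$ sources and as many terminals. For $\alpha=8$ it has $34$ sources. The bound for Construction 1 of \cite{tripathyR14}, applied to a complete graph, needs $v=16$ and hence $136$ sources.
\end{example}

\section{Conclusions and future work}
\label{sec:conclusions}

We have determined the min-cut that guarantees scalar linear computation of any linear function at an unrestricted number of terminals. Except for the sum of two symbols, it is the min-cut that lets the terminals decode everything. For two sources and integer rates of at least two, the same holds for the sum at every prescribed block length.

Two questions remain. The first is whether, for $m\ge3$, min-cut $m-1$ can fail at rate one when codes may be nonlinear or have arbitrary block length. We conjecture that it can, but our results only place that threshold between $(\frac14-o(1))m$ and $m$. The second concerns size. The network of Theorem \ref{thm:scalar} has $2^{O(D\log D)}$ terminals, and we do not know whether polynomially many would do.

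\section*{Appendix}

\noindent{\it Proof of Claim \ref{claim:sets}}.\\
Choose $S_1,\dots,S_m$ independently and uniformly among the subsets of $[b]$. For $i\ne j$, the size $|S_i\setminus S_j|$ is binomial with parameters $b$ and $1/4$. By Hoeffding's inequality it is less than $b/4-\sqrt{b\ln m}$ with probability at most $e^{-2\ln m}=m^{-2}$. There are fewer than $m^2$ ordered pairs $(i,j)$, so some choice avoids all these events.

\medskip
\noindent{\it Proof of Claim \ref{claim:span}}.\\
Remove a maximal linearly independent sublist, and repeat on what is left, $k$ times in all. Each step removes at most $n$ vectors, so some vector remains. By maximality it lies in the span of each of the $k$ removed sublists.

\end{document}
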